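\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Limits to the $L^{2}$-stability of multiband sampling in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study functions on $\RR^d$ whose spectrum is a grid of $(2M+1)^d$ unit cubes, $M\ge1$, with noninteger spacing $N$, and we minimize the ratio $B/A$ of the stability constants over all sampling sets. Suppose that $N\geq 3$ stays away from the integers. At the Landau rate, the best ratio is $1+\Theta(\sqrt d/N)$ for $d\le N^2$, uniformly in $M$. Periodic sets attain this order, while every Cartesian product has ratio at least $e^{cd/N}$. For half-integer $N$, as $M\to\infty$ and $\sqrt d\log(2d)/N\to0$, the leading constant is $\pi/2$ and an explicit set attains it. Above the dimension $N^2$, tight sampling requires exponential oversampling, and oversampling by a factor $2\le\gamma\le e^{cd/N^2}$ leaves a ratio of at least $1+\sqrt{2/\gamma}$. This is the order already available for an arbitrary spectrum.
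\end{abstract}

\maketitle

\section{Introduction}

Signals with several scales often occupy a few narrow frequency bands that lie far apart. They can be stored using far fewer samples than their highest frequency suggests, and the saving grows quickly with the number of variables. It is useful only if the reconstruction does not amplify errors just as quickly.

A set $X\subset\RR^d$ with weights $w_x>0$ samples a space of bandlimited functions stably if there are $0<A\le B<\infty$ such that
\begin{equation}\label{eq:stab}
A\|f\|_{L^2(\RR^d)}^2\le\sum_{x\in X}w_x|f(x)|^2\le B\|f\|_{L^2(\RR^d)}^2
\end{equation}
for all $f$ in the space. The ratio $B/A$ measures the sensitivity to errors, and the sampling is \emph{tight} if $A=B$. The density of $X$ is at least the measure of the spectrum, which is called the Landau rate \cite{Landau}.

Extending \cite{EF}, Frederick \cite{Fred} treats spectra made of $(2M+1)^d$ unit cubes with spacing $N$. At the Landau rate, the sampling sets in \cite{Fred} are $\ZZ^d+\delta\{0,\dots,2M\}^d$, and the estimate stated there gives
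\[
B/A\le(2M+1)^{3d}\prod_{j=1}^{2M}\sin(j\pi\delta)^{-2d}.
\]
For integer $N$, the choice $\delta=1/((2M+1)N)$ is in fact tight in every dimension. For other $N$, one may ask how much of the loss with $d$ is due to the choice of sampling set.

Ferguson, Mayeli and Sothanaphan \cite{FMS} studied optimal ratios in finite groups, where tensor products show that the optimum is submultiplicative. Kozma, Nitzan and Olevskii \cite{KNO} obtained obstructions that apply to every exponential Riesz basis. The closest work is by X.~Huang, who solved the case of two equal intervals on the line \cite{H2} and introduced a linear programming bound for general spectra \cite{H1}. For every spectrum, sparsification \cite{BSS} gives weighted sets with $\gamma>1$ times the Landau density and
\begin{equation}\label{eq:BSS}
B/A\le\Big(\frac{\sqrt\gamma+1}{\sqrt\gamma-1}\Big)^2;
\end{equation}
see \cite[Theorem 1.5]{H1}, and \cite{BvV}, \cite[Proposition 2.1]{H2} for unweighted versions. It is shown in \cite{H1} that the order $1+\gamma^{-1/2}$ is optimal for a worst-case spectrum, which may depend on $\gamma$, and on an exponential scale for high-dimensional balls. These results do not determine how the optimum behaves on Cartesian powers of a given one-dimensional spectrum.

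In this paper we address that question for the spectra of \cite{Fred}. When $N\ge3$ stays away from the integers and $d\le N^2$, the losses in the $d$ coordinates can be made to add in quadrature, and no sampling set does better. For $d$ much larger than $N^2$, the band structure gives no improvement on the order in \eqref{eq:BSS}, for $\gamma\ge2$, until $\gamma$ is exponentially large. In \S\ref{sec:main} we state the results and prove three lemmas. Two constructions of sampling sets are given in \S\ref{sec:construct}, and the proofs are completed in \S\ref{sec:proofs}.

\subsection*{Notation}
We write $e(t)=e^{2\pi it}$, $\sinc t=\sin(\pi t)/(\pi t)$ and $\Lambda(t)=(1-|t|)_+$. The Fourier transform is $\hat f(\xi)=\int f(x)e(-\ip{x}{\xi})\,dx$, and $\mathcal B(\Omega)$ is the space of $L^2$ functions with spectrum in $\Omega$. Sampling sets are locally finite, and their density is
\[
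D^-(X)=\liminf_{R\to\infty}\inf_{y\in\RR^d}R^{-d}\#\big(X\cap(y+[0,R)^d)\big).
\]
A set is \emph{unweighted} if all $w_x=1$. Matrix norms are spectral norms, and $c,C$ are positive absolute constants.

\section{Main results}\label{sec:main}

Throughout, $M\geq1$ is an integer, $N>1$ is not an integer, and
\[
n=2M+1,\qquad h=\operatorname{dist}(N,\ZZ),\qquad
\Omega_{M,N}=\big((-\tfrac12,\tfrac12)+N\{-M,\dots,M\}\big)^d .
\]
The Landau rate is $n^d$. Let $\kappa_d(\gamma)$ be the infimum of $B/A$ over all weighted sets that satisfy \eqref{eq:stab} on $\mathcal B(\Omega_{M,N})$ and have $D^-(X)\le\gamma n^d$.

\begin{theorem}\label{thm:landau}
The following hold for all $d\geq1$.
\begin{enumerate}
\item[(i)] If $N\geq3$, there is an unweighted periodic set of density $n^d$ with
\[
B/A\le\exp\big(C\sqrt d/N+Cd/N^2\big).
\]
\item[(ii)] $\kappa_d(1)\geq1+c\sqrt h\,\min\{1,\sqrt d/N\}$.
\item[(iii)] Every unweighted sampling set $X_1\times\dots\times X_d$ of density $n^d$, with $X_i\subset\RR$, has $B/A\geq\exp(c\sqrt h\,d/N)$.
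\end{enumerate}
In particular, if $N\geq3$, $h\geq1/4$ and $d\le N^2$, then
\[
c\,\frac{\sqrt d}{N}\le\kappa_d(1)-1\le C\,\frac{\sqrt d}{N}.
\]
\end{theorem}

Part (iii) applies to the Landau-rate sets of \cite{Fred}, for every $\delta$. For example, let $h\ge1/4$, $d=\lfloor N^{3/2}\rfloor$ and $N\to\infty$. Their ratio is then at least $e^{c\sqrt N}$, while the optimal ratio tends to $1$.

For half-integer spacing we can identify the constant. Let $\mathcal A_d$ consist of the $2^d$ vectors in $\{0,1,-1\}^d$ whose nonzero entries, if any, alternate in sign starting with $+1$.

\begin{theorem}\label{thm:constant}
Let $N\in\ZZ+\frac12$. If $\sqrt d\log(2d)/N\to0$, then the unweighted set
\begin{equation}\label{eq:explicit}
X=2\ZZ^d+\Big(1-\frac1{2N}\Big)\mathcal A_d+\frac1{nN}\{0,\dots,2M\}^d,
\end{equation}
which has density $n^d$, satisfies $B/A\le1+(\frac\pi2+o(1))\sqrt d/N$ uniformly in $M$. If also $M\to\infty$, then
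\[
\kappa_d(1)=1+\Big(\frac\pi2+o(1)\Big)\frac{\sqrt d}{N}.
\]
\end{theorem}

The third result concerns dimensions above $N^2$.

\begin{theorem}\label{thm:high}
Suppose that a weighted set satisfies \eqref{eq:stab} on $\mathcal B(\Omega_{M,N})$ and has $D^-(X)\le\gamma n^d$.
\begin{enumerate}
\item[(i)] If $A=B$, then $\gamma\geq\exp\big(3hd/(16N^2)\big)$.
\item[(ii)] If $0<\tau<1$ and $hd/N^2\geq128\,\tau^{-1}\log(4\gamma/\tau)$, then
\[
\frac{(B-A)^2}{4AB}\geq\frac{1-\tau}{\gamma}.
\]
\end{enumerate}
Consequently $\liminf_{d\to\infty}\kappa_d(1)\geq3+2\sqrt2$ for fixed $M$ and $N$, and
\begin{equation}\label{eq:rate}
1+\sqrt{2/\gamma}\le\kappa_d(\gamma)\le1+C/\sqrt\gamma
\qquad\text{for }\ 2\le\gamma\le\exp\Big(\frac{hd}{1024N^2}\Big).
\end{equation}
\end{theorem}

The upper bound in \eqref{eq:rate} is the known estimate \eqref{eq:BSS}. The range of $\gamma$ cannot be more than exponential in $d$: widening the bands to length $N/\lfloor N\rfloor$ and rescaling gives the integer case, so tight sampling is possible at $\gamma=(N/\lfloor N\rfloor)^d$. We do not decide whether $\kappa_d(1)$ is unbounded in $d$ for fixed $M$ and $N$, and we do not claim that the dependence on $h$ is sharp.

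\subsection{Reduction to Vandermonde matrices}

For integers $p>q\geq1$ and a list $J$ of $q^d$ points of $\ZZ^d$, define
\[
V_J=\big(e(\ip{k}{l}/p)\big)_{k\in J,\ l\in\{0,\dots,q-1\}^d},
\qquad\rho(J)=\|V_J\|^2\|V_J^{-1}\|^2 .
\]
If $V_J$ is invertible, the points of $J$ are distinct modulo $p$. Translating the index cube multiplies the rows by unimodular numbers, so it preserves the singular values.

\begin{lemma}\label{lem:reduce}
In each of the following cases, whenever $V_J$ is invertible, the unweighted set $X$ has density $n^d$ and satisfies \eqref{eq:stab} on $\mathcal B(\Omega_{M,N})$ with $B/A=\rho(J)$.
\begin{enumerate}
\item[(a)] $N\geq3$ and $X=L\ZZ^d+(q/p)J$. Here $L\le n$, $q=nL$ and $p$ are suitable positive integers, depending only on $M$ and $N$, with $|p/q-N|\le1/3$.
\item[(b)] $N=p/2$, $q=2$ and $X=2\ZZ^d+N^{-1}J+(nN)^{-1}\{0,\dots,n-1\}^d$.
\end{enumerate}
\end{lemma}

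\begin{proof}
For bandlimited $f$, Parseval's identity for Fourier series gives
\begin{equation}\label{eq:fiber}
\sum_{z\in\ZZ^d}|f(y+Lz)|^2
=L^{-d}\int_{[0,1/L)^d}\Big|\sum_{l\in\ZZ^d}\hat f(\xi+l/L)\,e(\ip{y}{l}/L)\Big|^2d\xi .
\end{equation}

(a) By Dirichlet's theorem, there are integers $1\le L\le n$ and $P$ with $LN=P+\theta$ and $|\theta|\le1/n$. Choose $\varepsilon=\pm1$ with $\varepsilon\theta\geq0$, and put $p=nP+\varepsilon$. Then $|p/q-N|=|\varepsilon/n-\theta|/L\le1/3$. Since $n$ and $p$ are coprime, the points of $(q/p)J$ are distinct modulo $L$. So $X$ has density $(q/L)^d=n^d$.

After a modulation, the spectrum is $E^d$ with $E=\bigcup_{j=0}^{n-1}[jN,jN+1)$. For $\xi\in\RR$, the integers $l$ with $\xi+l/L\in E$ are
\[
l=jP+\lceil j\theta-L\xi\rceil+i,\qquad0\le j<n,\quad0\le i<L.
\]
Since $(n-1)|\theta|<1$, we have $\lceil j\theta-L\xi\rceil=l_0+\varepsilon\mathbf 1_{j\geq j_0}$ for some integers $l_0$ and $1\le j_0\le n$. Hence
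\[
nl\equiv nl_0+ni-\varepsilon\,(j-n\mathbf 1_{j\geq j_0})\pmod p .
\]
The expression in parentheses runs through $j_0-n,\dots,j_0-1$, so the right side runs through $q$ consecutive integers. For $y=(q/p)k$, the exponential in \eqref{eq:fiber} is $e(\ip{k}{nl}/p)$. Thus, for every $\xi$, the matrix that acts on the values $\hat f(\xi+l/L)$ has the singular values of $V_J$. Summing \eqref{eq:fiber} over $k\in J$ proves the claim.

(b) Let $Y=2\ZZ^d+N^{-1}J\subset N^{-1}\ZZ^d$. It has density $1$. By \eqref{eq:fiber} with $L=2$, all its translates sample $\mathcal B((-\frac12,\frac12)^d)$ with the same constants, whose ratio is $\rho(J)$. As in \cite{Fred}, write
\[
f(x)=\sum_{j\in\{-M,\dots,M\}^d}c_j(x)\,e(N\ip{j}{x}),
\]
where $c_j\in\mathcal B((-\frac12,\frac12)^d)$ and $\sum\|c_j\|^2=\|f\|^2$. The sets $Y+k/(nN)$, $k\in\{0,\dots,n-1\}^d$, are disjoint. On the $k$th set, $f$ agrees with $g_k=\sum_je(\ip{j}{k}/n)c_j$. Since $\sum_k\|g_k\|^2=n^d\|f\|^2$, the claim follows.
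\end{proof}

\subsection{A Fourier inequality}

Let $D_k(u)=\sin(\pi kNu)/\sin(\pi Nu)$, and put
\begin{equation}\label{eq:phi}
\phi(u)=\frac1nD_n(u)^2\sinc^2u,\qquad\text{so that}\quad
\hat\phi(\xi)=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\Lambda(\xi-jN).
\end{equation}
Let $\Phi(u)=\prod_{i=1}^d\phi(u_i)$. For the constants in \eqref{eq:stab} we write
\[
\eta=\frac{(B-A)^2}{4AB},\qquad\text{and we note that}\quad B/A\geq1+2\sqrt\eta .
\]
The next lemma is a form of the Fourier linear programming bound \cite[Theorem 1.4]{H1}. We include a proof because our test functions are not Schwartz functions. The double counting in it follows \cite{NO}.

\begin{lemma}\label{lem:LP}
Suppose that \eqref{eq:stab} holds on $\mathcal B(\Omega_{M,N})$ and $D^-(X)\le\gamma n^d$. Then $\gamma\geq1$. If $F\geq0$ is even, continuous and integrable, and $|\hat F|\le C_F\hat\Phi$, then
\[
\frac{F(0)}{\gamma n^d}\le\hat F(0)+C_F\,\eta .
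\]
\end{lemma}

\begin{proof}
The reproducing kernel is $K_x=K(\cdot-x)$, where $K(u)=\prod_iD_n(u_i)\sinc u_i$. Thus $K^2=n^d\Phi$ and $\|K_x\|^2=n^d$. Let $\mu=\sum w_x\delta_x$. Testing \eqref{eq:stab} on the functions $K_x$ shows that $\mu$ is uniformly bounded on unit cubes. Choose a sequence of cubes $Q$, with sides tending to infinity, such that
\[
\#(X\cap Q)\le(\gamma n^d+o(1))|Q|,\qquad\mu(Q)/|Q|\to\lambda .
\]
For fixed $R$, the part of $Q$ within distance $R$ of its boundary has both $\mu$-measure and volume $o(|Q|)$. Define
\[
\mathcal E(H)=\frac1{|Q|}\iint_{Q\times Q}H(x-y)\,d\mu(x)\,d\mu(y).
\]

Let $Sf=\int f(x)K_x\,d\mu(x)$, so that $A\le S\le B$. The kernel $Z(x,z)=\ip{S^{-1}K_x}{K_z}K(x-z)$ satisfies
\[
\int Z(x,z)\,dz=\ip{S^{-1}K_x}{K_x},\qquad\int Z(x,z)\,d\mu(x)=n^d .
\]
By \eqref{eq:stab}, the first factor of $Z$ has bounded norm in both $L^2(dz)$ and $L^2(d\mu(x))$. Also $K(u)^2$ is at most a constant times $\prod_i(1+u_i^2)^{-1}$. By Cauchy--Schwarz, both integrals of $|Z|$ are uniformly bounded, and their parts over $|x-z|>R$ tend to zero uniformly as $R\to\infty$. Comparing each with the integral over $Q\times Q$ gives
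\[
\int_Q\ip{S^{-1}K_x}{K_x}\,d\mu(x)=(n^d+o(1))|Q| .
\]
As $w_x\ip{S^{-1}K_x}{K_x}\le1$, this proves $\gamma\geq1$. Since $S\le A+B-ABS^{-1}$, it also gives
\[
\mathcal E(\Phi)\le\frac1{n^d|Q|}\int_Q\ip{SK_x}{K_x}\,d\mu(x)\le(A+B)\lambda-AB+o(1).
\]
In particular $\lambda>0$. By the arithmetic--geometric mean inequality, the right side is at most $\lambda^2(1+\eta)+o(1)$.

The integrable function $H=C_F\Phi-F$ is positive definite. Its quadratic form on the signed measure $\mathbf 1_Q(\mu-\lambda\,dx)$ is therefore nonnegative. Expanding it, and discarding boundary terms as above, yields
\[
\mathcal E(H)\geq\lambda^2\hat H(0)-o(1)=\lambda^2\big(C_F-\hat F(0)\big)-o(1).
\]
Hence $\mathcal E(F)\le\lambda^2(\hat F(0)+C_F\eta)+o(1)$. On the other hand, $F\geq0$ and Cauchy--Schwarz give
\[
\mathcal E(F)\geq\frac{F(0)}{|Q|}\sum_{x\in X\cap Q}w_x^2\geq\frac{F(0)\lambda^2}{\gamma n^d}-o(1).\qedhere
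\]
\end{proof}

\subsection{Test functions for $d=1$}

A gap of noninteger length cannot be filled by unit intervals, and this also obstructs weak tiling \cite{KLM}. The following lemma expresses the obstruction as a positive matrix, a form that survives tensor powers. Let $m\geq1$ be an integer nearest to $N$, and put
\[
\beta=\frac1m\sqrt{\frac{h(n-1)}{2n}}.
\]
Since $\frac23N\le m\le\frac43N$, $n\geq3$ and $h\le\frac12$, we have
\begin{equation}\label{eq:beta}
\frac{3h}{16N^2}\le\beta^2\le\min\Big\{\frac14,\frac1{N^2}\Big\}.
\end{equation}

\begin{lemma}\label{lem:test}
There are real, even, continuous, integrable functions $\psi$ and $r$ such that
\[
\mathbf M(u)=\begin{pmatrix}\phi(u)&\psi(u)\\ \psi(u)&r(u)\end{pmatrix}
\]
is positive semidefinite for every $u\in\RR$, and
\[
\mathbf M(0)=\begin{pmatrix}n&0\\0&0\end{pmatrix},\qquad
\hat{\mathbf M}(0)=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad
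|\hat\psi|\le3\beta\hat\phi,\qquad|\hat r|\le\hat\phi .
\]
\end{lemma}

\begin{proof}
Write $N=m+\varepsilon h$ with $\varepsilon=\pm1$. Let $\hat a(\xi)$ equal $(2h)^{-1/2}$ for $|\xi|\le h/2$, equal $-(2h)^{-1/2}$ for $h/2<|\xi|\le h$, and vanish elsewhere. Then $a$ is real and even, $a(0)=0$ and $\|a\|_{L^2}=1$. Define
\[
r=\frac{D_{n-1}^2\,a^2}{n-1},\qquad
\psi(u)=-\varepsilon\,\frac{D_n(u)D_{n-1}(u)}{m\sqrt{n(n-1)}}\;\frac{\sin\pi mu}{\pi u}\;a(u).
\]
The inequality $|\sin\pi mu|\le m|\sin\pi u|$ gives $\psi^2\le\phi r$. This proves positivity and the integrability of $\psi$. The value of $\mathbf M(0)$ follows from $a(0)=0$.

We have
\[
\hat r(\xi)=\sum_{|j|<n-1}\Big(1-\frac{|j|}{n-1}\Big)(\hat a*\hat a)(\xi-jN),
\qquad|\hat a*\hat a|(\zeta)\le\Lambda\Big(\frac\zeta{2h}\Big)\le\Lambda(\zeta).
\]
By \eqref{eq:phi}, $|\hat r|\le\hat\phi$. Since $N>1$, only $j=0$ contributes at the origin, and $\hat r(0)=\hat\phi(0)=1$.

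Let $T(\zeta)=\int_0^\zeta\hat a$. This function is odd, $T(h/2)=\sqrt{h/8}$, and
\begin{equation}\label{eq:T}
|T(\zeta\pm h/2)|\le\frac{\min\{h/2,\,3h/2-|\zeta|\}_+}{\sqrt{2h}}
\le\frac{(h-|\zeta|/2)_+}{\sqrt{2h}}\le\sqrt{h/2}\;\Lambda(\zeta).
\end{equation}
The Fourier transform of $a(u)\sin(\pi mu)/(\pi u)$ is $T(\xi+m/2)-T(\xi-m/2)$. Moreover,
\[
D_n(u)D_{n-1}(u)=\sum_{l\in\ZZ+1/2}b_l\,e(lNu),\qquad b_l=(n-\tfrac12-|l|)_+ .
\]
Substitute $l=j+\frac12$ in the first of the two resulting sums and $l=j-\frac12$ in the second. This gives
\[
\hat\psi(\xi)=\frac{-\varepsilon}{m\sqrt{n(n-1)}}\sum_{j\in\ZZ}
\Big[b_{j+1/2}\,T\Big(\xi-jN-\frac{\varepsilon h}2\Big)
-b_{j-1/2}\,T\Big(\xi-jN+\frac{\varepsilon h}2\Big)\Big].
\]
Since $b_{j\pm1/2}\le(n-|j|)_+$, \eqref{eq:T} shows that $|\hat\psi|\le\frac{2n}{n-1}\beta\hat\phi\le3\beta\hat\phi$. At $\xi=0$ only $j=0$ contributes, and the bracket equals $-2\varepsilon(n-1)\sqrt{h/8}$. Hence $\hat\psi(0)=\beta$.
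\end{proof}

\section{Construction of the sampling sets}\label{sec:construct}

By Lemma \ref{lem:reduce}, it suffices to find well-conditioned square matrices $V_J$. We start from an orthogonal system and round its nodes to a grid of step $\Delta=q/p$. Rounding to the nearest grid point is studied in \cite{LPW}, where the perturbation bounds grow with $d\Delta$. We choose the direction of rounding separately for each node, which replaces $d\Delta$ by $\sqrt d\,\Delta$.

The tool is the theorem of Marcus, Spielman and Srivastava \cite[Theorem 1.4]{MSS}. Let $v_j$ be finitely many independent, finitely supported random vectors in a finite-dimensional complex Hilbert space, with $\|\sum\EE v_jv_j^*\|\le a$ and $\EE\|v_j\|^2\le b$. Then some outcome satisfies
\begin{equation}\label{eq:MSS}
\Big\|\sum v_jv_j^*\Big\|^{1/2}\le\sqrt a+\sqrt b .
\end{equation}
(The theorem is stated for $\sum\EE v_jv_j^*=I$. One reduces to this case by scaling and adding short deterministic vectors.) It has been used in sampling theory to thin out redundant frames \cite{NOU}. Here we apply it to the rounding errors, so the number of nodes stays exactly critical.

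\begin{theorem}\label{thm:round}
Let $\Delta=q/p$. If $\sqrt d\,\Delta\le1/20$, then some outcome of the following procedure has $\log\rho(J)\le46\sqrt d\,\Delta$.
\begin{description}
\item[Step 1] For $j\in\{0,\dots,q-1\}$, let $\delta_j$ be the random variable of mean zero such that $j+\delta_j\in\{\Delta\lfloor j/\Delta\rfloor,\Delta\lceil j/\Delta\rceil\}$.
\item[Step 2] For $\mathbf j\in\{0,\dots,q-1\}^d$, form $y_{\mathbf j}\in\Delta\ZZ^d$ by adding a copy of $\delta_{j_i}$ to the $i$th coordinate of $\mathbf j$. All $dq^d$ copies are independent.
\item[Step 3] Let $J$ be the list of the points $y_{\mathbf j}/\Delta$.
\end{description}
For every $d$ and every $\Delta\le3/8$, there is a $J$ with $\log\rho(J)\le46\sqrt d\,\Delta+2400\,d\Delta^2$.
\end{theorem}

\begin{proof}
For $x\in\RR$, let $u(x)=q^{-1/2}(e(xl/q))_l\in\CC^q$, where $l$ runs from $-\frac{q-1}2$ to $\frac{q-1}2$ in unit steps. The vectors $u(0),\dots,u(q-1)$ form an orthonormal basis. Also $u(x+t)=e^{tG}u(x)$, where $G=\diag(2\pi il/q)$ and $\|G\|\le\pi$.

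Let $H_k=\sum_j\EE[\delta_j^k]\,u(j)u(j)^*$. Then $H_0=I$ and $H_1=0$. Since $|\delta_j|\le\Delta$ and $\EE\delta_j^2\le\Delta^2/4$, we have $\|H_k\|\le\Delta^k/4$ for $k\geq2$. Expanding the exponentials gives
\begin{align*}
U&:=\sum_j\EE\,u(j+\delta_j)u(j)^*=\sum_{k\geq0}\frac{G^kH_k}{k!},\\
W&:=\sum_j\EE\,u(j+\delta_j)u(j+\delta_j)^*=\sum_{k,k'\geq0}\frac{G^kH_{k+k'}(G^*)^{k'}}{k!\,k'!}.
\end{align*}
Suppose that $\sqrt d\,\Delta\le1/20$. Then $U$ and $W$ are within $\frac14(e^{2\pi\Delta}-1-2\pi\Delta)\le7\Delta^2$ of the identity. Their $d$th tensor powers are within
\[
\omega:=(1+7\Delta^2)^d-1\le8d\Delta^2
\]
of the identity.

Write $u(y)=u(y_1)\otimes\dots\otimes u(y_d)$ for $y\in\RR^d$, and let $v_{\mathbf j}=u(y_{\mathbf j})-u(\mathbf j)$. These vectors are independent. Independence of the coordinates gives
\begin{gather*}
\Big\|\sum_{\mathbf j}\EE v_{\mathbf j}v_{\mathbf j}^*\Big\|
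=\big\|W^{\otimes d}-U^{\otimes d}-(U^*)^{\otimes d}+I\big\|\le3\omega,\\
\EE\|v_{\mathbf j}\|^2=2-2\operatorname{Re}\ip{U^{\otimes d}u(\mathbf j)}{u(\mathbf j)}\le2\omega .
\end{gather*}
By \eqref{eq:MSS}, for some outcome the matrix with columns $v_{\mathbf j}$ has norm at most
\[
(\sqrt3+\sqrt2)\sqrt\omega\le t:=9\sqrt d\,\Delta\le0.45 .
\]
The matrix with columns $u(\mathbf j)$ is unitary, so the matrix with columns $u(y_{\mathbf j})$ has singular values in $[1-t,1+t]$. Up to unimodular factors, its columns are the rows of $q^{-d/2}V_J$. Therefore
\[
\log\rho(J)\le2\log\frac{1+t}{1-t}\le\frac{4t}{1-t^2}\le46\sqrt d\,\Delta .
\]

For the last assertion, note that $\rho(J\times J')=\rho(J)\rho(J')$. If $\Delta\le1/20$, divide the coordinates into blocks of size $\lfloor(20\Delta)^{-2}\rfloor$ and a smaller remainder. There are at most $800d\Delta^2$ full blocks, and each contributes at most $2.3$ to $\log\rho$. The remainder contributes at most $46\sqrt d\,\Delta$.

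If $1/20<\Delta\le3/8$, round to the nearest grid point in dimension one. The expansion of $U$, now with $\|H_k\|\le(\Delta/2)^k$, gives $\|U-I\|\le e^{3\pi/16}-1<0.9$. So $\rho\le19^2$ in dimension one, and the $d$-fold product has $\log\rho\le6d\le2400\,d\Delta^2$.
\end{proof}

When $q=2$, an explicit rounding makes the first-order errors of different coordinates anticommute. The matrices that appear are those of Jordan and Wigner \cite{JW}. The same mechanism underlies H.~Huang's signing of the hypercube \cite{HH}.

\begin{theorem}\label{thm:alt}
Let $q=2$, let $p\geq3$ be odd, and let $J=\frac{p-1}2\mathcal A_d$. Put $\alpha=\pi/(2p)$ and $\ell_d=1+2\lceil\log_2d\rceil$. If $\alpha\sqrt d\,\ell_d\le1$, then
\[
\|2^{-d}V_J^*V_J-I\|\le\alpha\sqrt d+2\alpha^2d\,\ell_d .
\]
\end{theorem}

\begin{proof}
Let $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_2=\left(\begin{smallmatrix}0&i\\-i&0\end{smallmatrix}\right)$. These are anticommuting Hermitian involutions. We have
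\[
S_d:=2^{-d}V_J^*V_J=\sum_{k\in J}P_{k_1}\otimes\dots\otimes P_{k_d},\qquad
P_k=\frac12\Big(I+\sigma_1\cos\frac{2\pi k}p+\sigma_2\sin\frac{2\pi k}p\Big).
\]
Now $\mathcal A_d=(\{0\}\times\mathcal A_{d-1})\cup(\{1\}\times(-\mathcal A_{d-1}))$ and $P_{-k}=\overline{P_k}$. Hence
\[
S_d=P_0\otimes S_{d-1}+P_{(p-1)/2}\otimes\overline{S_{d-1}},\qquad S_0=1 .
\]
Let $R_d=\frac12(S_d+\overline{S_d})$, $T_d=\frac12(S_d-\overline{S_d})$ and $b=\frac12\sin2\alpha\le\alpha$. The angle in $P_{(p-1)/2}$ is $\pi-2\alpha$, so
\[
\begin{pmatrix}R_d\\T_d\end{pmatrix}=\mathbf W_1\star\begin{pmatrix}R_{d-1}\\T_{d-1}\end{pmatrix},\qquad
\mathbf W_1=\begin{pmatrix}I+\sigma_1\sin^2\alpha&-b\sigma_2\\ b\sigma_2&\sigma_1\cos^2\alpha\end{pmatrix}.
\]
Here $\star$ is block matrix multiplication in which entries are multiplied by $\otimes$. It becomes an ordinary operator product after each factor is tensored with an identity, so the norm is submultiplicative. Let $\mathbf W_l$ be the $l$th $\star$-power of $\mathbf W_1$. Its first column has entries $R_l$ and $T_l$.

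Put $\mathbf U_l=\diag(I,\sigma_1^{\otimes l})$ and $\mathbf Z_l=\left(\begin{smallmatrix}0&-\Gamma_l'\\ \Gamma_l&0\end{smallmatrix}\right)$, where
\[
\Gamma_l=\sum_{j=1}^l\sigma_1^{\otimes(j-1)}\otimes\sigma_2\otimes I^{\otimes(l-j)},\qquad
\Gamma_l'=\sum_{j=1}^lI^{\otimes(j-1)}\otimes\sigma_2\otimes\sigma_1^{\otimes(l-j)} .
\]
In each sum the terms are anticommuting Hermitian involutions. Thus $\Gamma_l^2=(\Gamma_l')^2=lI$ and $\|\mathbf Z_l\|=\sqrt l$. Furthermore,
\[
\mathbf U_{k+k'}=\mathbf U_k\star\mathbf U_{k'},\qquad
\mathbf Z_{k+k'}=\mathbf Z_k\star\mathbf U_{k'}+\mathbf U_k\star\mathbf Z_{k'} .
\]
It follows that $E_l=\|\mathbf W_l-\mathbf U_l-b\mathbf Z_l\|$ satisfies $E_1\le\alpha^2$ and
\[
E_{k+k'}\le E_k+E_{k'}+(\alpha\sqrt k+E_k)(\alpha\sqrt{k'}+E_{k'}).
\]

We show by induction that $E_l\le\alpha^2l\,\ell_l$ for $l\le d$. For $l\geq2$, take $k=\lceil l/2\rceil$ and $k'=\lfloor l/2\rfloor$, so that $\ell_k,\ell_{k'}\le\ell_l-2$. The induction hypothesis and the assumption on $d$ give $E_k\le\alpha\sqrt k$ and $E_{k'}\le\alpha\sqrt{k'}$. The product term is then at most $4\alpha^2\sqrt{kk'}\le2\alpha^2l$, which completes the induction. Finally,
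\[
\|S_d-I\|\le\|R_d-I\|+\|T_d\|\le\alpha\sqrt d+2E_d.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:landau}, \ref{thm:constant} and \ref{thm:high}}\label{sec:proofs}

The upper bounds at the Landau rate come from \S\ref{sec:construct}. Each lower bound comes from a choice of $F$ in Lemma \ref{lem:LP}.

\begin{proof}[Proof of Theorem \ref{thm:landau}]
(i) For the integers in Lemma \ref{lem:reduce}(a), $\Delta=q/p\le1/(N-\frac13)\le9/(8N)\le3/8$. Apply Theorem \ref{thm:round}.

(ii) By Lemma \ref{lem:test}, the function $g=\phi-2\beta\psi+\beta^2r$ is nonnegative, and
\[
g(0)=n,\qquad\hat g(0)=1-\beta^2,\qquad|\hat g|\le(1+7\beta^2)\hat\phi .
\]
For $1\le k\le d$, take $F(u)=\prod_{i\le k}g(u_i)\prod_{i>k}\phi(u_i)$. Lemma \ref{lem:LP} gives
\begin{equation}\label{eq:tensor}
\frac1\gamma\le e^{-k\beta^2}+e^{7k\beta^2}\eta .
\end{equation}
Let $\gamma=1$ and $k=\min\{d,\lfloor N^2\rfloor\}$. Then $k\beta^2\le1$ by \eqref{eq:beta}, so $\eta\geq e^{-7}k\beta^2/2$. Now use $B/A\geq1+2\sqrt\eta$ and the lower bound in \eqref{eq:beta}.

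(iii) Let $A_i$ and $B_i$ be the infimum and supremum of $\sum_{x\in X_i}|f(x)|^2$ over unit vectors $f$ of the one-dimensional space. Testing \eqref{eq:stab} on tensor products shows that $0<A_i\le B_i<\infty$ and $B/A\geq\prod_iB_i/A_i$. By Lemma \ref{lem:LP}, $D^-(X_i)\geq n$. Since $\prod_iD^-(X_i)\le D^-(X)=n^d$, every $X_i$ has density $n$. Part (ii) with $d=1$ gives $B_i/A_i\geq1+c\sqrt h/N$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Let $p=2N$, so that $\alpha=\pi/(4N)$. The set \eqref{eq:explicit} is the set of Lemma \ref{lem:reduce}(b) for the $J$ of Theorem \ref{thm:alt}. By hypothesis, $\alpha\sqrt d\,\ell_d\to0$. Hence $\rho(J)\le1+(2+o(1))\alpha\sqrt d$, which is the upper bound.

For the lower bound, we first claim that
\begin{equation}\label{eq:cos}
|\cos(\pi u/2)|\geq(1-|\sin\pi Nu|)\sin\alpha .
\end{equation}
Write $\pi u/2\equiv\pi/2+y\pmod\pi$ with $|y|\le\pi/2$. Since $p$ is odd, the claim reads $|\sin y|\geq(1-|\cos py|)\sin\alpha$. This is clear if $|y|\geq\alpha$. If $|y|=t\alpha$ with $0\le t\le1$, concavity gives $\sin(t\alpha)\geq t\sin\alpha$ and $\cos(\pi t/2)\geq1-t$. This proves \eqref{eq:cos}.

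Assume $n\geq5$, and put $\epsilon=n^{-1/2}\le\frac12$ and $\sigma=\sin^2\alpha\le\frac14$. We combine \eqref{eq:cos} with
\[
\sinc u=\cos(\pi u/2)\sinc(u/2),\qquad(1-x)^2\geq1-\epsilon-x^2/\epsilon,\qquad D_n(u)^2\sin^2\pi Nu\le1 .
\]
The result is $\phi\geq\sigma\chi$, where
\[
\chi(u)=\Big(\frac{1-\epsilon}nD_n(u)^2-\epsilon\Big)\sinc^2(u/2).
\]
The Fourier transform of $\chi$ is
\[
\hat\chi(\xi)=2(1-\epsilon)\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\Lambda(2(\xi-jN))-2\epsilon\Lambda(2\xi),
\]
so $0\le\hat\chi\le2\hat\phi$. Thus $g=\phi-\sigma\chi$ is nonnegative, and
\[
0\le\hat g\le\hat\phi,\qquad g(0)\geq n(1-\sigma),\qquad\hat g(0)=1-2\sigma(1-2\epsilon).
\]
Lemma \ref{lem:LP} with $F(u)=\prod_ig(u_i)$ and $\gamma=C_F=1$ gives
\[
\eta\geq(1-\sigma)^d-\big(1-2\sigma(1-2\epsilon)\big)^d\geq d\sigma\,(1-4\epsilon-2d\sigma).
\]
Since $\epsilon\to0$ and $d\sigma\to0$, we obtain $B/A\geq1+(2-o(1))\alpha\sqrt d$.
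\end{proof}

As a remark, Lemma \ref{lem:reduce}(b) holds for every $M$, so the last estimate applies to every $J$ with $q=2$. In the terminology of \cite{FMS}, the Riesz ratio of $\{0,1\}^d\subset\ZZ_p^d$ is therefore $1+(\pi+o(1))\sqrt d/p$ when $p$ is odd and $\sqrt d\log(2d)/p\to0$. The case $d=1$ appears in \cite{FMS}.

\begin{proof}[Proof of Theorem \ref{thm:high}]
Put $s=d\beta^2$, so that $s\geq3hd/(16N^2)$. Part (i) is \eqref{eq:tensor} with $k=d$ and $\eta=0$.

For (ii), the factor $e^{7k\beta^2}$ in \eqref{eq:tensor} is too large. We avoid it by averaging over complex directions. Fix $0<t<1/6$, and let $\theta,\theta'$ be independent centered Gaussian variables of variance $t/d$. Let $v=\EE\,(1,i\theta)^{\otimes d}\in(\CC^2)^{\otimes d}$, and define
\begin{align*}
F(u)&=\big\langle\big(\mathbf M(u_1)\otimes\dots\otimes\mathbf M(u_d)\big)v,v\big\rangle\\
&=\EE\prod_{j=1}^d\big(\phi(u_j)+i(\theta-\theta')\psi(u_j)+\theta\theta'r(u_j)\big).
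\end{align*}
By Lemma \ref{lem:test}, $F$ is nonnegative, even, continuous and integrable, and $F(0)=n^d$.

The functions $\hat\phi,\hat\psi,\hat r$ are real, and $\beta^2\le1/4$. Therefore
\begin{align*}
|\hat\phi+i(\theta-\theta')\hat\psi+\theta\theta'\hat r|^2
&\le\hat\phi^2\big[(1+|\theta\theta'|)^2+9\beta^2(\theta-\theta')^2\big]\\
&\le\hat\phi^2\exp\big(6\theta^2+6\theta'^2\big).
\end{align*}
So we may take $C_F=(\EE e^{3d\theta^2})^2=(1-6t)^{-1}$.

To estimate $\hat F(0)$, choose unit vectors $e_0,e_1\in\RR^2$ with $\ip{e_0}{e_1}=\beta$. Their Gram matrix is $\hat{\mathbf M}(0)$, so
\[
\hat F(0)=\big\|\EE\,(e_0+i\theta e_1)^{\otimes d}\big\|^2 .
\]
This expectation is the integral of a vector-valued polynomial against a Gaussian density. We may therefore replace $\theta$ by $\theta+iy$ in the integral, for any real $y$. The modulus of the density is multiplied by $e^{dy^2/(2t)}$, and
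\[
\|e_0+(i\theta-y)e_1\|^2=1-2\beta y+y^2+\theta^2\le\exp(-2\beta y+y^2+\theta^2).
\]
Using $\EE e^{d\theta^2/2}=(1-t)^{-1/2}$ and choosing $y=\beta t/(1+t)$, we find
\[
\hat F(0)\le\frac{\exp\big(dy^2(1+1/t)-2d\beta y\big)}{1-t}=\frac{e^{-st/(1+t)}}{1-t}\le2e^{-st/2}.
\]
Lemma \ref{lem:LP} now gives
\[
\eta\geq(1-6t)\Big(\frac1\gamma-2e^{-st/2}\Big).
\]
Take $t=\tau/12$. The hypothesis implies $s\geq24\tau^{-1}\log(4\gamma/\tau)$, so $2e^{-st/2}\le\tau/(2\gamma)$. Hence $\eta\geq(1-\tau/2)^2/\gamma\geq(1-\tau)/\gamma$, which proves (ii).

Since $B/A=(\sqrt\eta+\sqrt{1+\eta})^2$, taking $\gamma=1$, letting $d\to\infty$ and then $\tau\to0$ gives the bound $3+2\sqrt2$. The lower bound in \eqref{eq:rate} follows from (ii) with $\tau=1/2$, because $\log(8\gamma)\le4\log\gamma$ for $\gamma\geq2$. The upper bound is \eqref{eq:BSS}.
\end{proof}

\end{document}
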